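# The optimal number of proximal evaluations for convex minimization without a Lipschitz gradient, with an application to bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a sum $\phi+\psi$ of convex functions on a Hilbert space. The gradient of $\phi$ is assumed to have a concave modulus of continuity $\omega$ only on $\operatorname{dom}\psi$, and a minimizer lies within distance $R$ of the starting point. We count evaluations of the proximal operator of $\psi$ and leave the access to $\phi$ unrestricted. In infinite dimension, the best worst-case error after $K$ evaluations is, up to absolute constants,
$$\frac RK\min_{1\le J\le K}\sqrt J\,\omega\big(RJ^{-3/2}\big).$$
The lower bound holds for randomized methods that know $\phi$ completely. It is attained by an accelerated algorithm that takes $n$ splitting steps per extrapolation and uses the proximal operator of $\phi$ when $n>1$. For $\nu$-Hölder gradients the optimal exponent is $\max\{1,(1+3\nu)/2\}$. We also determine the optimal error when the modulus holds on a neighborhood of $\operatorname{dom}\psi$ of any given width. Given $R$, a linesearch removes the need to know $\omega$ on $\operatorname{dom}\psi$ at a logarithmic cost. With vanishing regularization, it converges strongly to the solution of a bilevel problem with a smooth strongly convex outer function.

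**Keywords:** accelerated algorithm; convex bilevel optimization; linesearch; lower complexity bound; modulus of continuity; proximal operator

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

Many models in imaging and learning have several minimizers, and a second objective is used to choose among them. This leads to the convex bilevel problem
$$\min_{x\in S^\star}h(x),\tag{1.1}$$
in which $h$ is strongly convex on a real Hilbert space $H$ and $S^\star$ is the solution set of the inner problem
$$\min_{x\in H}F(x):=\phi(x)+\psi(x).\tag{1.2}$$

Sabach and Shtern [1] solved (1.1) by a viscosity form of the forward-backward method, and Shehu et al. [2] added inertia. Both works need a Lipschitz gradient $\nabla\phi$. For (1.2), Bello Cruz and Nghia [3] showed that a linesearch works under the following weaker hypotheses.

**A1.** The functions $\phi,\psi:H\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, and $\phi$ is finite on $\operatorname{dom}\psi$.

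**A2.** The function $\phi$ is differentiable on an open neighborhood of $\operatorname{dom}\psi$. On each bounded subset of $\operatorname{dom}\psi$, its gradient is bounded and uniformly continuous.

Hanjing, Thongpaen and Suantai [4] carried these hypotheses over to (1.1). Their method, recalled in Appendix A, takes two proximal steps per inertial step, and they remark that such methods behave better in practice. They prove strong convergence when the step sizes stay bounded away from zero, but give no rate. Each trial of their linesearch calls the proximal operator of $\psi$ twice, and the expense of such calls was already a concern in [3]. This raises two questions. How many proximal evaluations are needed under A1–A2? When does it pay to take several of them per inertial step?

Several partial answers are known. If $\nabla\phi$ is $\nu$-Hölder, Nesterov's universal method [5] has error $O(K^{-(1+3\nu)/2})$ after $K$ steps. This is optimal when gradients are counted [6], which does not settle the number of proximal evaluations. Douglas–Rachford splitting and ADMM have ergodic rates $O(1/K)$ [7, 8].

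Thekumparampil et al. [9] reached error $O(1/K)$ with $K$ projections for functions that are Lipschitz on a larger set than the feasible one, and they listed the matching lower bound as open. Xin and Deng [10] obtained the tight exponent $p$ for $\ell_p$ regression, $1\le p<2$, counting matrix-vector products. Woodworth and Srebro [11] proved proximal lower bounds for sums of smooth or Lipschitz terms, with the calls to every term counted. Linear minimization calls for Hölder problems are studied in [12].

Hypothesis A2 differs from the setting of [9, 10] in that it controls $\nabla\phi$ only on $\operatorname{dom}\psi$. Drori [13] showed that smoothness on a convex set is weaker than global smoothness, and asked whether this affects first-order complexity. For proximal evaluations and Hölder gradients, we show that it changes the exponent of the rate.

In this work we determine the optimal error for every concave modulus $\omega$ and every width $\rho\in[0,\infty]$ of the neighborhood of $\operatorname{dom}\psi$ on which $\omega$ is valid. Let $R$ bound the distance from the starting point to $S^\star$, and put $\bar\rho=\min\{\rho,R/K\}$. Define
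$$\mathcal E_0(K)=\frac RK\min_{J\in[1,K]}\sqrt J\,\omega\big(RJ^{-3/2}\big),\qquad 
\mathcal E_\rho(K)=\min\Big\{\mathcal E_0(K),\ \frac{R^2}{K^2}\frac{\omega(\bar\rho)}{\bar\rho}\Big\}\quad(\rho>0).\tag{1.3}$$
Suppose that $H$ is infinite-dimensional, $\phi$ is fully known, and $\psi$ is accessed through $K$ proximal evaluations. Theorem 8 shows that the optimal worst-case error lies between $\mathcal E_\rho(K)/512$ and $130\,\mathcal E_\rho(K)$.

In (1.3), $J$ is the number of extrapolations in our algorithm, so about $K/J$ proximal steps are taken per extrapolation. The choices $J=K$ and $J=1$ recover the two known types of rate, and intermediate values can beat both by a power of $K$. Section 4 treats particular moduli and returns to (1.1).

## 2. Notation and tools for the complexity analysis

We write $\mathbb B$ for the closed unit ball of $H$ and $F^\star=\min F$. The metric projection onto a closed convex set $X$ is $P_X$. We use the standard characterizations [14]
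$$p=P_Xu\iff p\in X\text{ and }\langle u-p,x-p\rangle\le0\ \ \forall x\in X,\qquad 
p=\operatorname{prox}_{\alpha\psi}(u)\iff\frac{u-p}\alpha\in\partial\psi(p).\tag{2.1}$$

A *modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. We allow $\omega(0+)>0$. We say that $\nabla\phi$ *has modulus $\omega$ on $X$* if $\phi$ is differentiable at each point of $X$ and $\|\nabla\phi(x)-\nabla\phi(y)\|\le\omega(\|x-y\|)$ for distinct $x,y\in X$. Under A2, the gradient has a modulus on each bounded subset of $\operatorname{dom}\psi$.

The class $\mathcal P(\omega,R,\rho)$ consists of the triples $(\phi,\psi,x_0)$ such that:

1) A1 and A2 hold;
2) $x_0\in\operatorname{dom}\psi$ and $\operatorname{dist}(x_0,S^\star)\le R$;
3) $\nabla\phi$ has modulus $\omega$ on $\operatorname{dom}\psi+\rho\mathbb B$, which means $H$ when $\rho=\infty$.

A *$K$-call method* is given $\omega,R,\rho,x_0$ and the whole function $\phi$. It evaluates $\operatorname{prox}_{\alpha\psi}(u)$ at no more than $K$ adaptively chosen pairs $(\alpha,u)$, and then returns a point of $H$. No other restriction is imposed. A randomized method draws a deterministic method at random.

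**Lemma 1.** *Let $\omega$ be a modulus and $\kappa=K\mathcal E_\rho(K)/R$. Then $\omega(t)/t$ is nonincreasing, and*
$$\omega(t)\ge\kappa\min\{Kt/R,\ (t/R)^{1/3}\}\quad(0<t\le R),\qquad 
\omega(t)\ge\frac{\kappa K}{R}\min\{t,\bar\rho\}\quad(t>0).\tag{2.2}$$

*Proof:* The first assertion follows from concavity and positivity. For $RK^{-3/2}\le t\le R$, the choice $J=(R/t)^{2/3}$ in (1.3) gives $\omega(t)\ge\kappa(t/R)^{1/3}$. At $t=RK^{-3/2}$ this reads $\omega(t)/t\ge\kappa K/R$, which persists for smaller $t$. The last inequality is trivial if $\rho=0$. Otherwise it follows from $\omega(\bar\rho)/\bar\rho\ge\kappa K/R$. ∎

The next result is a local form of Lasry–Lions regularization [15]. It is needed only when $\rho>0$.

**Proposition 2.** *Assume A1. Let $r>0$ and suppose that $\nabla\phi$ has modulus $\omega$ on $Y=\{x:\operatorname{dist}(x,\operatorname{dom}\psi)<2r\}$. Put $L=\omega(r)/r$ and $X=\{x:\operatorname{dist}(x,\operatorname{dom}\psi)<r\}$. Define*
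$$\hat\phi(x)=\sup_\zeta\mathbb E\big[\phi(x+\zeta)-4L\|\zeta\|^2\big],\tag{2.3}$$
*where $\zeta$ ranges over finitely valued random vectors with $\mathbb E\zeta=0$ and $\|\zeta\|\le r$. Then $\hat\phi$ is convex and lower semicontinuous on $H$. On $X$ it has a $16L$-Lipschitz gradient and satisfies $\phi\le\hat\phi\le\phi+Lr^2$.*

*Proof:* The function $\hat\phi$ is a supremum of convex lower semicontinuous functions. Fix $x\in X$. For $x+e\in Y$, set
$$b(e)=\phi(x+e)-\phi(x)-\langle\nabla\phi(x),e\rangle-4L\|e\|^2 .$$
For $e\neq0$ we have $-4L\|e\|^2\le b(e)\le\|e\|\omega(\|e\|)-4L\|e\|^2$. Hence $b\le Lr^2$, and $b(e)\le-3L\|e\|^2$ when $\|e\|\ge r$. The expectation in (2.3) equals $\phi(x)+\mathbb Eb(\zeta)$, so $\phi(x)\le\hat\phi(x)\le\phi(x)+Lr^2$.

We claim that the supremum is unchanged if $\|\zeta\|\le r$ is relaxed to $x+\zeta\in Y$. Suppose that $\zeta$ has an atom $e$ of mass $\pi$ with $\|e\|>r$. Replace it by the atom $e/2$ with mass $2\pi$, and divide all masses by $1+\pi$. The mean remains zero, and $\mathbb Eb$ becomes
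$$\frac{\mathbb Eb+\pi\,(2b(e/2)-b(e))}{1+\pi}\ge\mathbb Eb,$$
because $2b(e/2)-b(e)\ge L\|e\|^2\ge Lr^2\ge\mathbb Eb$. Finitely many replacements give $\|\zeta\|\le r$, which proves the claim.

Consequently, $\hat\phi-4L\|\cdot\|^2$ agrees on $X$ with the concave envelope of $\phi-4L\|\cdot\|^2$ over $Y$. Thus $\hat\phi$ and $4L\|\cdot\|^2-\hat\phi$ are convex and locally bounded on the open set $X$. Both have subgradients at $x$, and any two such subgradients sum to $8Lx$. It follows that $\hat\phi$ is differentiable and
$$0\le\hat\phi(y)-\hat\phi(x)-\langle\nabla\hat\phi(x),y-x\rangle\le4L\|y-x\|^2\qquad(x,y\in X).$$
If $\|e\|=\|y-x\|$ and $y+e\in X$, then
$$\hat\phi(y)+\langle\nabla\hat\phi(y),e\rangle\le\hat\phi(y+e)\le\hat\phi(y)+\langle\nabla\hat\phi(x),e\rangle+16L\|e\|^2 .$$
So $\nabla\hat\phi$ is locally $16L$-Lipschitz. Since $X$ is convex, the same constant holds on all of $X$. ∎

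## 3. Main complexity theorems

### 3.1. The algorithm and its rate

**Algorithm 1** (accelerated splitting with $n$ proximal steps per extrapolation)

Take $x_0=z_0\in\operatorname{dom}\psi$, integers $J,n\ge1$, and $\mu>0$. For $j=1,\dots,J$:

1. Put $\alpha_j=j\mu$, $\tau_j=2/(j+1)$, and
$$y_j=(1-\tau_j)x_{j-1}+\tau_jz_{j-1},\qquad g_j(w)=\tau_j^{-1}\phi\big((1-\tau_j)x_{j-1}+\tau_jw\big).$$
2. Starting from $w_0=z_{j-1}$ and $p_0=\nabla\phi(y_j)$, compute for $i=1,\dots,n$
$$\begin{aligned}u_i&=\operatorname{prox}_{\alpha_jg_j}(w_{i-1}+\alpha_jp_{i-1}),\\ w_i&=\operatorname{prox}_{\frac{n\alpha_j}{n+1}\psi}\Big(\frac{z_{j-1}+n(u_i-\alpha_jp_{i-1})}{n+1}\Big),\\ p_i&=p_{i-1}+(w_i-u_i)/\alpha_j .\end{aligned}$$
3. Put $\bar w_j=\frac1n\sum_{i=1}^nw_i$, $\hat w_j=w_n$, and
$$x_j=(1-\tau_j)x_{j-1}+\tau_j\bar w_j,\qquad z_j=\tfrac12(\bar w_j+\hat w_j).$$
4. Record $e_j=\alpha_j^2\|\nabla\phi(x_j)-\nabla\phi(y_j)\|^2-\|\bar w_j-z_{j-1}\|^2$.

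**Remark 1.** The algorithm evaluates the proximal operator of $\psi$ exactly $nJ$ times. The points $x_j,y_j,z_j$ stay in $\operatorname{dom}\psi$ without any projection. Each $u_i$ is one proximal evaluation of $\phi$, after an affine change of variables. Since $u_1=z_{j-1}$, only gradients of $\phi$ are used when $n=1$. The outer loop has the form used by Auslender and Teboulle [16]. Passing on both an average and a last inner iterate comes from Lan's gradient sliding [17]. The inner loop is ADMM, with its multiplier initialized at the gradient, and (3.3) below is the usual ADMM estimate [7].

Fix $v\in\operatorname{dom}\psi$. Put $A_j=\mu j(j+1)/2$, $\bar w_0=\hat w_0=x_0$, and
$$E_j=nA_j\big(F(x_j)-F(v)\big)+\tfrac12\|\bar w_j-v\|^2+\tfrac12\|\hat w_j-v\|^2 .$$
For $q\in\operatorname{dom}\psi$, let $\ell_q=\phi(q)+\langle\nabla\phi(q),\cdot-q\rangle$.

**Lemma 3.** *Assume A1 and A2. For all $v,q\in\operatorname{dom}\psi$ and $1\le j\le J$,*
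$$\begin{aligned}&nA_j\big((\ell_q+\psi)(x_j)-F(v)\big)+\tfrac12\|\bar w_j-v\|^2+\tfrac12\|\hat w_j-v\|^2\\&\qquad\le E_{j-1}+\tfrac12\alpha_j^2\|\nabla\phi(q)-\nabla\phi(y_j)\|^2-\tfrac12\|\bar w_j-z_{j-1}\|^2 .\end{aligned}\tag{3.1}$$
*In particular, $E_j\le E_{j-1}+e_j/2$, and*
$$nA_J\big(F(x_J)-F(v)\big)\le\|x_0-v\|^2+\tfrac12\sum_{j=1}^Je_j .\tag{3.2}$$

*Proof:* Write $\alpha,\tau,g,z$ for $\alpha_j,\tau_j,g_j,z_{j-1}$. The affine function $\ell(w)=\tau^{-1}\ell_q((1-\tau)x_{j-1}+\tau w)$ minorizes $g$ and has slope $p=\nabla\phi(q)$. Let $\tilde\psi=\psi+\frac1{2n\alpha}\|\cdot-z\|^2$. By (2.1),
$$p_i+\frac{w_{i-1}-w_i}\alpha\in\partial g(u_i),\qquad-p_i\in\partial\tilde\psi(w_i).$$
Moreover, $\ell(w_i)\le g(u_i)+\langle p,w_i-u_i\rangle$ and $w_i-u_i=\alpha(p_i-p_{i-1})$. Set $G_i=\|w_i-v\|^2+\alpha^2\|p_i-p\|^2$. The convexity of $g$ and the strong convexity of $\tilde\psi$ give
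$$\begin{aligned}
&(\ell+\tilde\psi)(w_i)-(g+\tilde\psi)(v)+\frac{\|w_i-v\|^2}{2n\alpha}\\
&\quad\le\langle p-p_i,w_i-u_i\rangle+\frac1\alpha\langle w_{i-1}-w_i,u_i-v\rangle\\
&\quad=\frac1{2\alpha}\Big(G_{i-1}-G_i-\|w_{i-1}-w_i+\alpha(p_i-p_{i-1})\|^2\Big).
\end{aligned}\tag{3.3}$$
Multiply by $\alpha$, sum over $i$, and apply Jensen's inequality. This yields
$$\begin{aligned}&n\alpha\big((\ell+\psi)(\bar w_j)-(g+\psi)(v)\big)+\tfrac12\|\bar w_j-v\|^2+\tfrac12\|\hat w_j-v\|^2\\&\qquad\le\|z-v\|^2+\tfrac12\alpha^2\|p-p_0\|^2-\tfrac12\|\bar w_j-z\|^2 .\end{aligned}$$
Since $\alpha=\tau A_j=A_j-A_{j-1}$, convexity also gives
$$\begin{aligned}\alpha(\ell+\psi)(\bar w_j)&\ge A_j(\ell_q+\psi)(x_j)-A_{j-1}\psi(x_{j-1}),\\ \alpha(g+\psi)(v)&\le A_{j-1}\phi(x_{j-1})+\alpha F(v),\\ \|z-v\|^2&\le\tfrac12\|\bar w_{j-1}-v\|^2+\tfrac12\|\hat w_{j-1}-v\|^2 .\end{aligned}$$
Combining these inequalities proves (3.1). The remaining assertions follow with $q=x_j$. ∎

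**Theorem 4.** *Assume A1, A2 and $\operatorname{dist}(x_0,S^\star)\le R$. Suppose that $\nabla\phi$ has modulus $\omega$ on $\operatorname{dom}\psi\cap(x_0+5R\mathbb B)$. Put $d=RJ^{-3/2}$. If $\mu\le d/(2\omega(d))$, then Algorithm 1 satisfies*
$$\sum_{j=1}^Je_j\le\frac{R^2}4,\qquad F(x_J)-F^\star\le\frac{9R^2}{4n\mu J^2}.\tag{3.4}$$
*For each $K\ge1$, one can choose $J,n,\mu$ from $\omega,R,K$ so that $nJ\le K$ and $F(x_J)-F^\star\le13\,\mathcal E_0(K)$.*

*Proof:* Let $v=P_{S^\star}x_0$. We prove $e_j\le j^2d^2/4$ by induction on $j$.

If this holds for all smaller indices, then $E_i\le R^2+J^3d^2/8=9R^2/8$ for $i<j$. Hence $\bar w_i$ and $z_i$ lie within $3R/2$ of $v$ for $i<j$. So does $y_j$, which is a convex combination of these points.

We first locate $x_j$. Optimality of $v$ gives $\ell_v+\psi\ge F^\star$, so (3.1) with $q=v$ yields
$$\|\bar w_j-z_{j-1}\|^2\le\tfrac94R^2+\alpha_j^2\,\omega(3R/2)^2 .$$
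We have $x_j-y_j=\tau_j(\bar w_j-z_{j-1})$ and, by Lemma 1,
$$\tau_j\alpha_j\le2\mu\le\frac d{\omega(d)}\le\frac{3R/2}{\omega(3R/2)} .$$
Therefore $\|x_j-y_j\|^2\le9R^2/2$, and $\|x_j-x_0\|<5R$.

The modulus thus applies to the pair $x_j,y_j$. Since $\omega(t)^2\le\omega(d)^2(1+t^2/d^2)$,
$$e_j\le\alpha_j^2\omega(d)^2+\Big(\frac{\tau_j^2\alpha_j^2\omega(d)^2}{d^2}-1\Big)\|\bar w_j-z_{j-1}\|^2\le\frac{j^2d^2}4 .$$
This completes the induction, and (3.4) follows from (3.2).

Finally, let $J_*$ attain the minimum in (1.3). Take $J=\lceil J_*\rceil\le2J_*$, $n=\lfloor K/J\rfloor\ge K/(2J)$ and $\mu=d/(2\omega(d))$. The error in (3.4) is then at most $9R\sqrt J\,\omega(d)/K\le9\sqrt2\,\mathcal E_0(K)$. ∎

The first inequality in (3.4) can be tested without knowing $\omega$. This gives a linesearch over both the step size and the number of proximal steps per extrapolation.

**Algorithm 2** (linesearch)

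Take $x_0\in\operatorname{dom}\psi$, $R>0$ and $\varepsilon>0$. For $K=1,2,4,\dots$, and for each $K$ for $J=1,2,4,\dots,K$:

1. Run Algorithm 1 from $x_0$ with $n=K/J$ and $\mu=9R^2/(4\varepsilon nJ^2)$.
2. If $\sum_je_j\le R^2/4$, stop and return $x_J$.

Let $K_\varepsilon$ be the least positive integer $K$ with $7\mathcal E_0(K)\le\varepsilon$.

**Corollary 5.** *Let $\phi,\psi,x_0,R,\omega$ be as in Theorem 4. Algorithm 2 returns a point $x$ with $F(x)-F^\star\le\varepsilon$ after at most $4K_\varepsilon\log_2(4K_\varepsilon)$ proximal evaluations of $\psi$. If $\omega(t)=Mt^\nu$ with $\nu\in[0,1]$, and only $J\in\{1,K\}$ is tried, then $8K_\varepsilon$ evaluations suffice.*

*Proof:* An accepted run has error at most $\varepsilon$ by (3.2). By Theorem 4, a run is accepted whenever $\frac92R\sqrt J\,\omega(RJ^{-3/2})/K\le\varepsilon$. Rounding $J_*$ up to a power of two costs a factor of at most $\sqrt2$, and $\frac92\sqrt2<7$. Since $\mathcal E_0$ is decreasing, the search stops at some $K<2K_\varepsilon$. Level $K$ costs at most $K(1+\log_2K)$ evaluations, and summation gives the first bound. For a power modulus, the minimum in (1.3) is attained at an endpoint, and level $K$ costs at most $2K$. ∎

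### 3.2. A family of hard problems

We split the links of Nesterov's chain [18] between the two terms, as in [11]. Two further devices are needed. The chain is placed along an unknown branch of a tree, so that $\phi$ can be disclosed. The gradient is passed through a monotone regression, of the kind that defines Grenander's estimator [19], which makes it $\frac13$-Hölder on the feasible set with a constant independent of the length of the chain.

Let $H$ be infinite-dimensional, and put
$$m=K+1,\qquad R_0=2m^{3/2},\qquad\theta=\frac1{16mR_0},\qquad N=\lceil2m(1+\theta^{-2})\rceil .$$
Consider words $\sigma$ of length $|\sigma|\le m$ over the alphabet $\{1,\dots,N\}$. A word $\xi$ of length $m$ is a *leaf*, and $\xi|k$ is its prefix of length $k$. Choose an orthonormal family consisting of vectors $a_\sigma$ for $0\le|\sigma|<m$ and $b_\sigma$ for $1\le|\sigma|\le m$. Put $b_\emptyset=0$.

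Let $\mathcal T=\{\sigma:|\sigma|<m\}$. Define $T:H\to\mathbb R^{\mathcal T}$ by $(Tu)_\sigma=\langle u,a_\sigma-b_\sigma\rangle$, so that $\|T\|\le\sqrt2$. For $\sigma\in\mathcal T$, let $\chi_\sigma$ be the indicator vector of the prefixes of $\sigma$, including $\emptyset$ and $\sigma$. Let $\Pi$ be the convex hull of $0$ and all the $\chi_\sigma$. Set
$$\Delta(u)=m\chi_\emptyset-Tu,\qquad\phi_0(u)=\max_{p\in\Pi}\Big\{\langle p,\Delta(u)\rangle-\tfrac12\|p\|^2\Big\}.\tag{3.5}$$
This function is convex and nonnegative. It equals $\frac12\|\Delta(u)\|^2-\frac12\operatorname{dist}(\Delta(u),\Pi)^2$, so $\nabla\phi_0(u)=-T^*P_\Pi\Delta(u)$.

Let $Q=\{y\in\mathbb R^m:m\ge y_1\ge\dots\ge y_m\ge0\}$, with the convention $y_0=m$. For a leaf $\xi$, define
$$U_\xi y=\sum_{k=1}^{m-1}y_k\big(a_{\xi|k-1}+b_{\xi|k}\big)+y_m\big(a_{\xi|m-1}+\sqrt m\,b_\xi\big),\qquad C_\xi=U_\xi Q .$$
The set $C_\xi$ contains $0$ and has diameter at most $\sqrt3\,m^{3/2}$. The vector $\Delta(U_\xi y)$ has the entry $y_{k-1}-y_k$ at the word $\xi|k-1$ for $1\le k\le m$, and vanishes elsewhere. In particular, $\phi_0$ vanishes at $U_\xi(m,\dots,m)$.

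**Lemma 6.** *Let $u,u'\in H$ and $t=\|u-u'\|$. Then*
$$\|\nabla\phi_0(u)-\nabla\phi_0(u')\|\le2\min\{t,\sqrt m\}.\tag{3.6}$$
*If $u,u'\in C_\xi$ for some leaf $\xi$, then also*
$$\|\nabla\phi_0(u)-\nabla\phi_0(u')\|\le3t^{1/3}.\tag{3.7}$$

*Proof:* The points of $\Pi$ have nonnegative entries and norm at most $\sqrt m$, so $\operatorname{diam}\Pi\le\sqrt{2m}$. Together with the nonexpansiveness of $P_\Pi$, this gives (3.6).

Now let $u=U_\xi y$ and $u'=U_\xi y'$ with $y,y'\in Q$. Identify the coordinates $\xi|0,\dots,\xi|m-1$ with $1,\dots,m$. Let $\mathbf 1_k$, $0\le k\le m$, have ones in its first $k$ places and zeros elsewhere. Setting all other coordinates to zero maps $\Pi$ onto $\operatorname{conv}\{\mathbf 1_0,\dots,\mathbf 1_m\}\subseteq\Pi$, and does not increase distances to $\Delta(u)$. Hence
$$p:=P_\Pi\Delta(u)=\sum_{k=0}^m\pi_k\mathbf 1_k$$
for a probability vector $\pi$.

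Put $c=\langle\Delta(u)-p,p\rangle$. By (2.1), $\langle\Delta(u)-p,\mathbf 1_k\rangle\le c$, with equality when $\pi_k>0$. Also $\langle\Delta(u),\mathbf 1_k\rangle=m-y_k$. Thus the numbers $V_k=m-c-\langle p,\mathbf 1_k\rangle$ satisfy
$$V_k\le y_k,\qquad V_k=y_k\ \text{ if }\pi_k>0,\qquad0\le V_{k-1}-V_k\le1 .\tag{3.8}$$

Define $p',\pi',V'$ from $y'$ in the same way, and let $\beta=\frac12\|p-p'\|^2\le m/2$. We may assume $\beta>0$. Since $\sum_k(\pi_k-\pi'_k)=0$,
$$2\beta=\sum_k(\pi_k-\pi_k')\langle p-p',\mathbf 1_k\rangle=\sum_k\pi_k(V_k'-V_k)+\sum_k\pi_k'(V_k-V_k').$$
After exchanging $y$ and $y'$ if necessary, there is an index $j$ with $\pi_j>0$ and $V_j'-V_j\ge\beta$. For $j\le k\le m$, (3.8) and the monotonicity of $y$ give
$$y_k'\ge V_k'\ge V_j'-(k-j)\ge y_j+\beta-(k-j)\ge y_k+\beta-(k-j).$$
In particular $j\ge1$, since $y_0=y_0'$.

Extend $y$ and $y'$ to the indices $m<k\le2m$ by repeating their last entries. The bound $y_k'-y_k\ge\beta-(k-j)$ persists. Because of the weight $\sqrt m$ in $U_\xi$,
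$$t^2\ge\sum_{k=1}^{2m}(y_k'-y_k)^2\ge\sum_{l=0}^m(\beta-l)_+^2\ge\frac{\beta^3}3 .$$
Therefore $\|\nabla\phi_0(u)-\nabla\phi_0(u')\|^2\le4\beta\le4\cdot3^{1/3}t^{2/3}\le9t^{2/3}$. ∎

Next we thicken $C_\xi$, so that a projection is unlikely to reveal more than one new letter of $\xi$. Let $Q_j=\{y\in Q:y_i=0\text{ for }i>j\}$ and $r_j=\frac18(1-\frac j{2m})$. Put
$$D_\xi^k=\operatorname{conv}\bigcup_{j=1}^k\big(U_\xi Q_j+r_j\mathbb B\big),\qquad D_\xi=D_\xi^m .$$
These sets are closed, being convex hulls of finitely many weakly compact convex sets. The set $D_\xi^k$ depends only on $\xi|k$. Moreover, $C_\xi\subseteq D_\xi\subseteq C_\xi+\frac18\mathbb B\subseteq R_0\mathbb B$.

**Lemma 7.** *Let $\xi$ be a uniformly random leaf. Consider a deterministic procedure that learns about $\xi$ only through $K$ evaluations of $P_{D_\xi}$ and then returns $\hat u$. With probability at least $1/2$, either $\hat u\notin D_\xi$ or $\phi_0(\hat u)\ge m/4$.*

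*Proof:* For a nonempty word $\sigma$, let $H_\sigma$ be the span of all $a_{\sigma'}$ and $b_{\sigma'}$ such that $\sigma$ is a prefix of $\sigma'$. Let $H_\sigma'$ be the sum of the corresponding spaces for the $N-1$ words that differ from $\sigma$ only in the last letter. We say that $u$ *misses* $\sigma$ if
$$\|P_{H_\sigma}u\|\le\theta\|P_{H'_\sigma}u\| .$$
The spaces belonging to the $N$ one-letter extensions of a given word are mutually orthogonal. If $u$ does not miss one of these extensions, its space carries more than the fraction $\theta^2/(1+\theta^2)$ of the total squared norm of $u$ in the $N$ spaces. So a fixed $u$ misses all but at most $1+\theta^{-2}$ of the extensions.

*Step 1. If $1\le k<m$ and $u$ misses $\xi|k$, then $P_{D_\xi}u=P_{D_\xi^k}u$.*

Put $p=P_{D_\xi^k}u$, $v=u-p$ and $W=\operatorname{span}U_\xi Q_k$. The orthogonal reflection in $W+\mathbb Ru$ fixes $u$ and preserves $D_\xi^k$, so it fixes $p$. Hence $v-cu\in W$ for some scalar $c$. Since $H'_{\xi|k}\perp W$, every $z\in H_{\xi|k}\cap W^\perp$ satisfies
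$$|\langle v,z\rangle|=|c|\,|\langle u,z\rangle|\le\theta\|z\|\,\|P_{H'_{\xi|k}}v\|\le\theta\|z\|\|v\| .$$
Let $j>k$, $y\in Q_j$ and $e\in\mathbb B$. Let $\tilde y\in Q_k$ be obtained from $y$ by setting the entries after the $k$th to zero. Then $z=U_\xi(y-\tilde y)$ lies in $H_{\xi|k}\cap W^\perp$ and has norm at most $R_0$. Since $\theta R_0\le r_k-r_j$,
$$\langle v,U_\xi y+r_je\rangle\le\langle v,U_\xi\tilde y\rangle+r_k\|v\|\le\langle v,p\rangle .$$
The last inequality is (2.1) for $D_\xi^k$. Thus $p$ satisfies (2.1) for $D_\xi$ as well.

*Step 2. An auxiliary run.*

Run the procedure with its $k$th query $u_k$ answered by $P_{D_\xi^k}u_k$, and call its output $u_m$. For each $k\le m$, the vector $u_k$ depends only on $\xi|k-1$. It therefore fails to miss $\xi|k$ with probability at most $(1+\theta^{-2})/N\le1/(2m)$.

So, with probability at least $1/2$, $u_k$ misses $\xi|k$ for every $k\le m$. On this event, Step 1 and induction show that the true run coincides with the auxiliary run. In particular, $\hat u$ misses $\xi$.

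*Step 3. The output.*

Suppose that $\hat u\in D_\xi$ misses $\xi$. Write $\hat u=U_\xi y+e$ with $y\in Q$ and $\|e\|\le1/8$. Then
$$\sqrt m\,y_m=\langle\hat u-e,b_\xi\rangle\le\theta R_0+\tfrac18\le\tfrac14 .$$
Taking $p=\chi_{\xi|m-1}$ in (3.5) and using $m\ge2$, we obtain
$$\phi_0(\hat u)\ge m-y_m-\frac{\sqrt{2m}}8-\frac m2\ge\frac m4 .\qquad∎$$

### 3.3. The optimal error

**Theorem 8.** *Let $\omega$ be a modulus, $R>0$, $\rho\in[0,\infty]$ and $K\ge1$ an integer.*

1) *There is a deterministic $K$-call method whose output $x$ satisfies $F(x)-F^\star\le130\,\mathcal E_\rho(K)$ on every problem in $\mathcal P(\omega,R,\rho)$.*

2) *Suppose that $H$ is infinite-dimensional. There exist one convex differentiable function $\phi:H\to\mathbb R$ and finitely many indicator functions $\psi_\xi$ of bounded closed convex sets with nonempty interior, with $(\phi,\psi_\xi,0)\in\mathcal P(\omega,R,\rho)$, that have the following property. For every randomized $K$-call method there is a $\xi$ for which, with probability at least $1/2$, the output $x$ satisfies*
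$$F(x)-F^\star\ge\frac{\mathcal E_\rho(K)}{512}.$$

*Proof:* 1) If $\mathcal E_\rho(K)=\mathcal E_0(K)$, use Theorem 4. Otherwise $\rho>0$. Apply Proposition 2 with $r=\bar\rho/2$, so that $L\le2\omega(\bar\rho)/\bar\rho$. The function $\hat\phi$ is determined by $\phi,\omega,r$, and the pair $(\hat\phi,\psi)$ satisfies A1 and A2.

Run Algorithm 1 on this pair with $n=1$, $J=K$ and $\mu=1/(32L)$. Since $16L\tau_j\alpha_j\le1$, every $e_j$ is nonpositive. Apply (3.2) with $v=P_{S^\star}x_0$, and use $\phi\le\hat\phi\le\phi+Lr^2$ on $\operatorname{dom}\psi$. This gives
$$F(x_K)-F^\star\le\frac{64LR^2}{K^2}+Lr^2\le130\,\frac{R^2}{K^2}\frac{\omega(\bar\rho)}{\bar\rho}.$$

2) Put $\kappa=K\mathcal E_\rho(K)/R$, $\eta=R/R_0$ and $\gamma=\kappa/(32\sqrt m)$. Define $\phi(x)=\gamma\eta\,\phi_0(x/\eta)$, and let $\psi_\xi$ be the indicator function of $\eta D_\xi$. Then A1 and A2 hold, $F^\star=0$, and a minimizer lies in $R\mathbb B$. It remains to check the modulus.

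Take $u,u'\in D_\xi+(\rho/\eta)\mathbb B$ with $t=\|u-u'\|>0$, and let $t'=\min\{t,R_0\}$. Their projections $w,w'$ onto $C_\xi$ satisfy $\|w-w'\|\le t'$. Since $\eta\sqrt m\le R/K$, (3.6) gives
$$\|\nabla\phi_0(u)-\nabla\phi_0(w)\|\le2\min\Big\{\frac18+\frac\rho\eta,\ \sqrt m\Big\}\le\frac14+\frac{2\bar\rho}\eta,$$
and the same bound holds for $u',w'$. By (3.6) and (3.7),
$$\begin{aligned}\|\nabla\phi_0(u)-\nabla\phi_0(u')\|&\le\min\Big\{2t,\ 3t'^{1/3}+\frac12+\frac{4\bar\rho}\eta\Big\}\\&\le4\min\{t',t'^{1/3}\}+4\min\{t,\bar\rho/\eta\}.\end{aligned}\tag{3.9}$$
Both $K\eta/R$ and $(\eta/R)^{1/3}$ are at least $1/(4\sqrt m)$. By (2.2), each of the two minima in the last line of (3.9) is therefore at most $4\sqrt m\,\omega(\eta t)/\kappa$. Hence
$$\|\nabla\phi(\eta u)-\nabla\phi(\eta u')\|=\gamma\|\nabla\phi_0(u)-\nabla\phi_0(u')\|\le\omega(\eta t),$$
so $(\phi,\psi_\xi,0)\in\mathcal P(\omega,R,\rho)$.

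Every proximal evaluation of $\psi_\xi$ is a projection onto $\eta D_\xi$. By Lemma 7, each deterministic method has, for at least half of the leaves, an error of at least
$$\frac{\gamma\eta m}4=\frac{\kappa R}{256m}\ge\frac{\mathcal E_\rho(K)}{512}.$$
Averaging over the random choice of the method and over the finitely many leaves gives the required $\xi$. ∎

## 4. Applications

### 4.1. Hölder and mixed moduli

For $\omega(t)=Mt^\nu$ we have $\sqrt J\,\omega(RJ^{-3/2})=MR^\nu J^{(1-3\nu)/2}$. Substituting this in Theorem 8 gives the following result.

**Corollary 9.** *Let $H$ be infinite-dimensional and $\omega(t)=Mt^\nu$ with $0\le\nu<1$. Put $\rho_K=RK^{-\min\{1/(1-\nu),\,3/2\}}$. Up to absolute constants, the optimal worst-case error of $K$-call methods on $\mathcal P(\omega,R,\rho)$ is $MR^{1+\nu}$ times the entry of Table 1.*

**Table 1.** Optimal rates for Hölder gradients.

| Width $\rho$ | $0\le\nu\le1/3$ | $1/3\le\nu<1$ |
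|---|---|---|
| $0\le\rho\le\rho_K$ | $K^{-1}$ | $K^{-(1+3\nu)/2}$ |
| $\rho_K\le\rho\le R/K$ | $K^{-2}(R/\rho)^{1-\nu}$ | $K^{-2}(R/\rho)^{1-\nu}$ |
| $\rho\ge R/K$ | $K^{-(1+\nu)}$ | $K^{-(1+\nu)}$ |

The first row contains the setting of A2. If $\nu\ge1/3$, one forward-backward step per extrapolation is optimal. No additional work on $\phi$, such as implicit or Newton steps, can improve the order. If $\nu<1/3$, the forward-backward rate can be improved to $1/K$, and Hölder continuity gives no better exponent than boundedness of the gradient.

For every $\nu\in(0,1)$, the first and last rows differ by a power of $K$. The case $\nu=0$, $\rho=\infty$ shows that the $O(1/\varepsilon)$ projection count of [9] is optimal even for a known objective. Indeed, the hard function is then $M$-Lipschitz, because its gradient vanishes at a minimizer.

Intermediate values of $n$ arise for $\omega(t)=\delta+Lt$. This modulus describes the sum of an $L$-smooth function and a function whose gradient has oscillation at most $\delta$. Minimizing $\delta\sqrt J+LR/J$ over $[1,K]$ gives
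$$\mathcal E_0(K)\asymp\frac{LR^2}{K^2}+\frac{\delta R}K+\frac{L^{1/3}\delta^{2/3}R^{4/3}}K .$$
One might expect only the first two terms, but Theorem 8 shows that the third is unavoidable when $\rho=0$. For $\delta=LR/\sqrt K$, the bounds for $J=1$ and $J=K$ both have order $LR^2/K$. The optimal order $LR^2/K^{4/3}$ is attained with about $K^{2/3}$ proximal steps per extrapolation.

### 4.2. Convex bilevel problems

The lower bound applies to the inner error of any $K$-call method for (1.1), because a fixed outer function carries no information about $\xi$. In the other direction, the standard Tikhonov argument turns Algorithm 2 into a strongly convergent bilevel method. No lower bound on step sizes is assumed.

**Theorem 10.** *Assume A1, A2 and $S^\star\ne\emptyset$. Let $h:H\to\mathbb R$ be $s$-strongly convex with an $L_h$-Lipschitz gradient, and let $x^\star$ solve (1.1). Take $x_0\in\operatorname{dom}\psi$ and $R>0$ such that $\{h\le h(x^\star)\}\subseteq x_0+R\mathbb B$. Let $\omega$ be a modulus of $\nabla\phi$ on $\operatorname{dom}\psi\cap(x_0+5R\mathbb B)$. Let $\lambda_k,\varepsilon_k>0$ satisfy $\lambda_k\to0$ and $\varepsilon_k/\lambda_k\to0$.*

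*Let $\tilde x_k$ be the output of Algorithm 2 for the pair $(\phi+\lambda_kh,\psi)$ with tolerance $\varepsilon_k$. Then $\tilde x_k\to x^\star$ strongly and $F(\tilde x_k)-F^\star=o(\lambda_k)$. For all large $k$, computing $\tilde x_k$ takes at most $4K_{\varepsilon_k/2}\log_2(4K_{\varepsilon_k/2})$ proximal evaluations of $\psi$, where $K_\varepsilon$ is defined from $\omega$.*

*Proof:* The minimizer $v_k$ of $F+\lambda_kh$ satisfies $h(v_k)\le h(x^\star)$, so $\|x_0-v_k\|\le R$. Corollary 5 therefore applies with the modulus $\omega(t)+\lambda_kL_ht$. For large $k$ this modulus is at most $2\omega(t)$ on $(0,R]$, which gives the count. Moreover,
$$0\le F(\tilde x_k)-F^\star\le\lambda_k\big(h(x^\star)-h(\tilde x_k)\big)+\varepsilon_k .\tag{4.1}$$
Thus $\limsup_kh(\tilde x_k)\le h(x^\star)$, and $\{\tilde x_k\}$ is bounded. Since $h$ is bounded below, $F(\tilde x_k)\to F^\star$. By weak lower semicontinuity, every weak cluster point solves (1.1), so $\tilde x_k\rightharpoonup x^\star$. Strong convexity gives
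$$\frac s2\|\tilde x_k-x^\star\|^2\le h(\tilde x_k)-h(x^\star)-\langle\nabla h(x^\star),\tilde x_k-x^\star\rangle,$$
and the right side has nonpositive upper limit. Hence $\tilde x_k\to x^\star$. Then $h(\tilde x_k)\to h(x^\star)$, and (4.1) yields $F(\tilde x_k)-F^\star=o(\lambda_k)$. ∎

The ratio $\lambda_k/\varepsilon_k$ may diverge as slowly as we like. Compared with Corollary 5, selecting the bilevel solution therefore costs only an arbitrarily slowly growing factor in the inner error.

## 5. Conclusions

We determined, up to absolute constants, the dimension-free optimal error for (1.2) after $K$ proximal evaluations of $\psi$. The result covers every concave gradient modulus and every width of the neighborhood on which that modulus holds. When the modulus is known only on $\operatorname{dom}\psi$, the optimum is attained by choosing the number of proximal steps per extrapolation according to (1.3).

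These results count access to $\psi$ only. Algorithm 1 assumes exact proximal steps for $\phi$ when $n>1$, and we do not claim that the regularization (2.3) is cheap to evaluate. We leave open the joint trade-off between gradient and proximal evaluations, and whether the logarithm in Corollary 5 can be removed for general moduli.

## Appendix A

For comparison with Algorithm 1, we recall the iteration of [4]. Given a contraction $f$ of $\operatorname{dom}\psi$ and weights $\lambda_k\in(0,1)$, it reads
$$\begin{aligned}u_k&=\lambda_kf(x_k)+(1-\lambda_k)x_k,\\ v_k&=\operatorname{prox}_{\mu_k\psi}(u_k-\mu_k\nabla\phi(u_k)),\\ y_k&=\operatorname{prox}_{\mu_k\psi}(v_k-\mu_k\nabla\phi(v_k)),\\ x_{k+1}&=P_{\operatorname{dom}\psi}\big(y_k+\eta_k(y_k-y_{k-1})\big).\end{aligned}$$
The inertial weight is capped so that $\eta_k\|y_k-y_{k-1}\|=o(\lambda_k)$. The step $\mu_k$ is found by backtracking, with a test that compares the changes of the gradient over the two proximal steps with the lengths of those steps. The quantity $e_j$ in Algorithm 1 makes a comparison of the same kind for a block of $n$ steps.
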